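# Learning to Select a Technique from Rare Successes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a rule that assigns one of $M$ techniques to each input when even the best rule in a class $\mathcal F$ is seldom rewarded. For every class we determine, up to absolute constants, the sample size needed to earn a fraction $1-\epsilon$ of the optimal reward with probability $1-\delta$. If the optimal reward is at least $v$, and $k$ randomly chosen techniques are evaluated on each example, this sample size is
$$\Theta\left(\frac Mk\cdot\frac{D+\ln(1/\delta)}{\epsilon^2v}\right),$$
where $D$ is the VC dimension of the associated class of reward indicators. Uniform convergence gives $D\ln(M/(kv))$ in place of $D$. We exhibit classes on which every procedure that selects from $\mathcal F$ needs order $D^2/v$ examples, although order $D/v$ suffice. The main step is an entropy bound: unless the learner can already match the best rule, identifying $D$ of that rule's successes in the sample takes only $O(D)$ nats. The same argument gives an online guarantee for data in random order that is independent of the length of the sequence. Finally we determine the order of $D$ for linear machines.

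## 1 Introduction

Cannon, Fugate, Hush and Scovel (2003) considered how to choose, from the features of a document, which of $M$ restoration techniques to apply before character recognition. Each training document carries one score per technique. They bounded the estimation error of empirical error minimization by means of a shatter coefficient, and remarked that a better bound might exist. The same problem arises in choosing algorithms, treatments and recommendations.

We write the scores as rewards, and ask how much data is needed when rewards are scarce. Scarcity has two sources. The task may be so difficult that any rule succeeds on only a small fraction of the inputs. Evaluation may also be expensive. The corpus of Cannon et al. required 14,450 manual evaluations, and if only a few techniques are tried on each document then most successes go unobserved. In either case an additive error bound says little until it falls below the observed reward, so the natural goal is a fixed fraction of the optimum.

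Empirical optimization is poorly suited to this goal. The successes of the best function are hidden among those of all the other techniques, which can be $M$ times as numerous, and a poor function may collect more of them by chance. We show that this difficulty can be overcome completely. It is enough for the sample to contain order $D/\epsilon^2$ successes of the best function, however rare they are and however many techniques there are. The result is statistical: our procedure outputs a randomized rule that need not belong to $\mathcal F$, and we make no claim that it is computationally efficient.

## 2 Formulation of the Learning Problem

Let $\mathcal X$ be a feature space, taken to be countable so that no measurability questions arise. Let $\mathcal C=\{1,\dots,M\}$ and let $\mathcal F$ be a class of functions from $\mathcal X$ to $\mathcal C$. A feature $x$ and a reward vector $r\in[0,1]^M$ are drawn from an unknown distribution $P$. A *rule* $p$ assigns a distribution $p(\cdot|x)$ on $\mathcal C$ to each $x$. Define
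$$v(p)=E\sum_c p(c|x)\,r^c,\qquad v^*=\sup_{f\in\mathcal F}v(f).$$

Fix $1\le k\le M$. Each of $n$ independent training examples reveals $x$, a uniformly random $k$-element set $K\subseteq\mathcal C$ independent of $(x,r)$, and the rewards $r^c$ for $c\in K$. The problem of Cannon et al. is the case $k=M$, with reward equal to one minus the error rate. The case $k=1$ is a randomized trial.

Let $n(\epsilon,\delta,v)$ be the least $n$ for which some learning procedure, for every $P$ with $v^*\ge v$, outputs a rule $\hat p$ that satisfies $v(\hat p)\ge(1-\epsilon)v^*$ with probability at least $1-\delta$.

**Definition 1.** Pairs $(x_1,A_1),\dots,(x_m,A_m)$ with $A_i\subseteq\mathcal C$ are *shattered* if the vector $(\mathbf 1[f(x_i)\in A_i])_{i\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. The points $x_i$ may repeat. We write $D$ for the largest number of shattered pairs and assume $1\le D<\infty$.

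Throughout, $C$ denotes an absolute constant that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when the relation holds in both directions.

**Theorem 1.** *For every class $\mathcal F$, every $k$, and all $0<\epsilon\le1/16$, $0<\delta\le1/8$ and $0<v\le1/4$,*
$$n(\epsilon,\delta,v)\asymp\frac Mk\cdot\frac{D+\ln(1/\delta)}{\epsilon^2v}.$$
*The procedure that attains the upper bound uses neither $v$ nor $\delta$.*

The closest earlier result known to us is the relative deviation theorem of Li, Long and Srinivasan (2001). It gives the upper bound for empirical reward maximization with $D\ln(M/(kv))$ in place of $D$, and its logarithm cannot be removed from a uniform convergence statement.

The corresponding logarithm has been removed at the opposite end of the scale, where the optimal *error* is small. For binary classification this is due to Hanneke (2016) in the realizable case and to Mathiasen, Qian and Zhivotovskiy (2026) in general. Li, Han, Jiang and Gao (2026) treat multiclass classification up to logarithmic factors. When $v^*$ is small, bounds of that form give additive error of order $\sqrt{D/n}$, and so call for order $D/v^2$ examples.

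Related models appear in Zhou, Athey and Wager (2023), who give asymptotic bounds for policy learning with several actions, Erez et al. (2026), who study sparse rewards with adaptively chosen actions, and Hanneke et al. (2026), who study learning with several correct answers.

In Section 3 we bound the shatter coefficient in terms of $D$. Section 4 contains the main argument, and Section 5 turns it into a learning procedure. Lower bounds are proved in Section 6, and Section 7 treats linear machines.

## 3 A Shatter Coefficient Bound

Let $S(\mathcal F,m)$ be the maximum, over $x_1,\dots,x_m$, of the number of patterns $(f(x_1),\dots,f(x_m))$ with $f\in\mathcal F$. We need a bound on this quantity that does not involve $M$. Our counting argument is a many-valued form of order shattering (Anstee, Rónyai, & Sali, 2002).

**Definition 2.** A *tree of type* $(b_1,\dots,b_m)$ is a nonempty subset of $\mathcal C^m$ in which, for each $i$, every prefix of length $i-1$ that occurs has exactly $b_i$ one-letter continuations.

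**Lemma 1.** *If the patterns of $\mathcal F$ on $x_1,\dots,x_m$ contain a tree of type $b$, then $\sum_i\lfloor\log_2b_i\rfloor\le10D$.*

*Proof.* Put $a_i=\lfloor\log_2b_i\rfloor$ and $a=\sum a_i$, and prune the tree so that $b_i=2^{a_i}$. For each $i$ with $a_i\ge1$, pair $x_i$ with $a_i+1$ independent uniformly random subsets of $\mathcal C$. Two distinct labels have the same membership string with probability $2^{-a_i-1}$. The expected number of distinct strings among $2^{a_i}$ labels is therefore at least
$$2^{a_i}-\binom{2^{a_i}}2 2^{-a_i-1}\ge\tfrac34\,2^{a_i}\ge(3/2)^{a_i}.$$
Working down from the root, keep one continuation for each string. The levels are independent, so the expected number of surviving patterns is at least $(3/2)^a$. These patterns have distinct membership vectors on at most $2a$ pairs. If $a>10D$, Sauer's lemma gives $(3/2)^a\le(2ea/D)^D$, which is false in that range. ♦

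**Lemma 2.** *For every $m\ge0$,*
$$\ln S(\mathcal F,m)\le L(m):=10D\ln\left(2e\left(1+\frac m{10D}\right)\right).$$

*Proof.* We first show by induction on $m$ that any $\mathcal P\subseteq\mathcal C^m$ contains trees of at least $|\mathcal P|$ different types. The case $m=0$ is trivial. Let $\mathcal P_c$ be the set of suffixes that follow the first letter $c$. If a type $b'$ occurs in $\mathcal P_c$ for $j$ values of $c$, then the types $(1,b'),\dots,(j,b')$ occur in $\mathcal P$. Hence $\mathcal P$ has at least $\sum_c|\mathcal P_c|=|\mathcal P|$ types.

Put $B=10D$. There are $\binom{m+B}B$ nonnegative integer vectors $(a_i)$ with sum at most $B$, and each arises as $(\lfloor\log_2b_i\rfloor)$ from at most $2^B$ types. By Lemma 1, $S(\mathcal F,m)\le2^B\binom{m+B}B\le(2e(1+m/B))^B$. ♦

As a function of a real variable, $L$ is increasing and concave, and $L(4D)\le21D$.

## 4 Prediction from Hidden Successes

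In this section rewards are binary, so an example is a pair $z=(x,A)$, where $A$ is the set of rewarded labels. A success of the best function is in effect a labeled example of that function. The learner, however, is not told which of the rewarded labels arise in this way. We represent them by hidden marks.

**Definition 3.** A *marked sequence* is an exchangeable sequence $(x_i,A_i,c_i)$, $1\le i\le n+1$, that takes finitely many values and has the following properties.

1. $c_i\in A_i\cup\{0\}$ for every $i$.
2. With probability one, some $f\in\mathcal F$ satisfies $f(x_i)=c_i$ for all $i$ with $c_i\ne0$.

Its *rate* is $\mu=\Pr(c_1\ne0)$.

Put $z_i=(x_i,A_i)$ and $Z_t=(z_1,\dots,z_t)$. Let $u_i=x_i$ if $c_i\ne0$, and let $u_i$ be a blank symbol $\perp$ otherwise. We call $s_i=(u_i,c_i)$ the *record* of term $i$.

We call term $n+1$ the *test term* and omit its subscript. A finitely valued random variable is *admissible* if it is a function of the other terms and of independent randomness. For admissible $G$ define
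$$V(G)=\max_h\Pr\big(h(G,x)\in A\big).$$
Randomizing $h$ does not increase this maximum, and adding information to $G$ does not decrease it. By exchangeability, any term not involved in the variables under discussion can serve as the test term. We use this fact repeatedly.

**Theorem 2.** *Every marked sequence with $n\ge1$ satisfies $V(Z_n)\ge\mu-C\sqrt{\mu D/n}$.*

### 4.1 Three Information Inequalities

Entropy $H$ and mutual information $I$ are measured in nats. The first lemma is an entropy form of the leave-one-out principle of Haussler, Littlestone and Warmuth (1994).

**Lemma 3.** *For $1\le i\le n+1$,*
$$H(c_1,\dots,c_i\mid u_1,\dots,u_i)\le L(i\mu),\qquad H(c\mid u,s_1,\dots,s_{i-1})\le L(i\mu)/i.$$

*Proof.* If $m$ of $u_1,\dots,u_i$ are not blank, then $(c_1,\dots,c_i)$ has at most $S(\mathcal F,m)$ possible values. Since $Em=i\mu$, Lemma 2 and concavity give the first bound. Expand its left side by the chain rule. Conditioning each $c_j$ on all the other $i-1$ labels can only decrease the terms, and by exchangeability each then equals the left side of the second bound. ♦

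The second lemma says that a mark is cheap to locate when its label is predictable and no predictor earns much reward.

**Lemma 4.** *For admissible $G,W$ and $0<\eta\le1$,*
$$H(W,s\mid G,z)\le H(W\mid G)-I(u;W\mid G)+H(c\mid u,G,W)+\eta V(G)+\mu\ln(1/\eta).$$

*Proof.* Given $G$ and $z=(x,A)$, assign the following weights to the possible values of $(W,c)$:
$$q(w,0)=\Pr(W=w\mid G,u=\perp),\qquad q(w,a)=\eta\,\mathbf 1[a\in A]\Pr(W=w,c=a\mid G,u=x).$$
A probability conditioned on a null event is taken to be zero. The total weight $T$ is at most $1+\eta\,p(A|G,x)$, where $p(a|G,x)=\Pr(c=a\mid G,u=x)$. Since $p$ depends only on $G$ and $x$ and has total mass at most one, $E\ln T\le\eta V(G)$. Entropy is at most cross entropy, so
$$H(W,c\mid G,z)\le E\ln\frac T{q(W,c)}\le\eta V(G)+\mu\ln(1/\eta)+H(W,c\mid G,u).$$
Given $z$, the variables $c$ and $s$ determine each other. Expanding the last term by the chain rule completes the proof. ♦

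The third lemma is the comparison that underlies the information-theoretic analysis of Thompson sampling (Russo & Van Roy, 2016; Bubeck & Sellke, 2020).

**Lemma 5.** *Let $G,W$ be admissible and put $I=I(W;z\mid G)$. Let $Q$ be the law of $(G,W,z)$ after $W$ is redrawn from its conditional law given $G$, independently of $z$. For every event $R$ determined by $(G,W,z)$,*
$$\left|\sqrt{\Pr(R)}-\sqrt{Q(R)}\right|\le\sqrt I,\qquad |\Pr(R)-Q(R)|\le2\sqrt{\Pr(R)\,I}+I.$$
*Moreover $V(G,W)\le2V(G)+2I$.*

*Proof.* The relative entropy of the true law with respect to $Q$ equals $I$, and it dominates the squared Hellinger distance $\sum(\sqrt{\Pr}-\sqrt Q)^2$. This gives the first inequality, and the second follows from it. For the last, let $R$ be the event that the best predictor based on $(G,W,x)$ is rewarded. Under $Q$ this predictor is a randomized function of $(G,x)$, so $Q(R)\le V(G)$. ♦

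### 4.2 The Cost of the First Marks

Assume $\mu>0$ and put $J=\lceil D/\mu\rceil$, so that $D\le J\mu\le2D$. A block of $J$ terms then contains about $D$ marks on average. Locating them one at a time with Lemmas 3 and 4 costs a harmonic sum, which is too large.

The excess comes from the information that earlier labels carry about the positions of later marks. This information enters Lemma 4 with a negative sign. Since entropy cannot become negative, it cannot remain large for long.

**Lemma 6.** *If $n\ge3J$ and $V(Z_n)\le\mu$, then $H(s_{J+1},\dots,s_{2J}\mid Z_{2J})\le102D$.*

*Proof.* We use primes for the second block. Thus $s'_i=s_{J+i}$ and $s'_{\le i}=(s'_1,\dots,s'_i)$, and similarly for $z,u,c$. For $0\le i,t<J$ define
$$\Lambda_t=\sum_{j=0}^{J-1}H(c\mid u,Z_t,s'_{\le j}),\qquad B_t=H(s'_{\le J}\mid Z_t,z'_{\le J}),\qquad a_{it}=I(u;c'_{\le i}\mid Z_t,u'_{\le i}).$$

*Step 1: locating the marks.* For $i=0,\dots,J-1$ apply Lemma 4 with $\eta=1$, $G=(Z_t,z'_{\le i})$, $W=s'_{\le i}$ and test term $J+i+1$. Here $V(G)\le\mu$. Dropping the negative term and summing gives
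$$B_t\le\Lambda_t+J\mu\le\Lambda_t+2D.\tag1$$

*Step 2: the reward of a predictor that sees the marks.* Let $W=s'_{\le J}$, and let $G_j$ consist of $Z_t$, $z'_{\le J}$ and $z_{2J+1},\dots,z_{2J+j}$. The chain rule and exchangeability give $\sum_{j<J}I(W;z\mid G_j)\le B_t$. Apply Lemma 5 at a value of $j$ whose term is at most $B_t/J$. Using (1) and $1/J\le\mu/D$, we obtain
$$V(Z_t,s'_{\le J})\le2\mu+2B_t/J\le\mu\theta_t,\qquad\text{where }\theta_t=6+2\Lambda_t/D.\tag2$$

*Step 3: the excess is positional information.* Put $F_i=H(c'_{\le i}\mid Z_t,u'_{\le i})$. The chain rule, with test term $J+i+1$, gives
$$F_{i+1}=F_i-a_{it}+H(c\mid u,Z_t,s'_{\le i}).$$
We have $F_0=0$, and $F_J\le21D$ by Lemma 3. Therefore
$$\Lambda_t\le21D+\sum_{i<J}a_{it}.\tag3$$

*Step 4: positional information is small on average.* Fix $i$, and now put
$$G_t=(Z_t,u'_{\le i}),\qquad W_t=(c'_{\le i},s_1,\dots,s_t).$$
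Then $I(u;W_t\mid G_t)\ge a_{it}$, and $V(G_t)\le\mu\theta_t$ by (2). The pair $(G_t,W_t)$ determines the records of $i+t$ terms, and $(i+t+1)\mu\le4D$. Lemma 3 therefore gives $H(c\mid u,G_t,W_t)\le21D/(i+t+1)$. Lemma 4, with $\eta=1/\theta_t$ and test term $t+1$, yields
$$H(W_{t+1}\mid G_{t+1})\le H(W_t\mid G_t)-a_{it}+\frac{21D}{i+t+1}+\mu(1+\ln\theta_t).$$
The initial entropy $H(W_0\mid G_0)$ is at most $21D$ by Lemma 3, and the final entropy is nonnegative. Sum over $t$ and then over $i$. Each value $m=i+t+1$ occurs at most $m$ times, so $\sum_{i,t}1/(i+t+1)\le2J$. We obtain
$$\sum_{i,t}a_{it}\le63DJ+J\mu\sum_t(1+\ln\theta_t).\tag4$$

Let $\lambda$ be the average of $\Lambda_t/D$ over $t$. Combining (3), (4) and Jensen's inequality gives
$$\lambda\le86+2\ln(6+2\lambda),$$
and hence $\lambda\le100$. By (1), some $B_t$ is at most $102D$. Conditioning on all of $Z_{2J}$ can only decrease this entropy. ♦

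### 4.3 Proof of Theorem 2

We reveal further marks at a sequence of scales, and then remove our dependence on them by chaining mutual information, in the manner of Asadi, Abbe and Verdú (2018). The marks to be revealed are chosen at random. The entropy of that choice is recovered afterwards, as in bits-back coding (Hinton & van Camp, 1993).

We may assume $\mu>0$ and $V(Z_n)\le\mu$. We may also assume $n\ge8J$, since otherwise $\mu\le4\sqrt{\mu D/n}$. Let $\rho\ge1$ be the largest power of two with $8\rho^5J\le n$. Then
$$8\rho^5\le n\mu/D\le512\rho^5.\tag5$$
Put $\tau=\rho^{-2}$ and $\ell^*=3\log_2\rho$, and let $N_\ell=2^\ell\rho^2J$ for $0\le\ell\le\ell^*$. Put $n_0=2J+N_{\ell^*}$, which is at most $3n/8$.

*Thinning.* Retain each mark independently with probability $\tau$, and write $\tilde s_i=(\tilde u_i,\tilde c_i)$ for the resulting records. This gives a marked sequence of rate $\tau\mu$ with the same examples $z_i$. Define
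$$Y_j=(s_{J+1},\dots,s_{2J},\tilde s_{2J+1},\dots,\tilde s_{2J+j}),\qquad W_\ell=Y_{N_\ell}.$$
The coin for the test term is independent of everything else, so $H(\tilde c\mid\tilde u,Y_j)=\tau H(c\mid u,Y_j)$. Applying Lemma 3 to the original sequence and to the thinned one gives
$$\tau H(c\mid u,Y_j)\le\min\left\{\frac{21D\tau}J,\ \frac{L((j+1)\tau\mu)}{j+1}\right\}.\tag6$$
The first bound sums to $21D$ over $j<N_0$. The second sums to at most $L(2^{i+1}D)\lesssim(i+1)D$ over $N_{i-1}\le j<N_i$.

Now apply Lemma 4 to the thinned sequence with $\eta=\tau$, $G=Z_{2J+j}$ and $W=Y_j$. Starting from Lemma 6 and summing over $j<N_\ell$, we find
$$H(W_\ell\mid Z_{n_0})\le C(\ell+1)^2D+N_\ell\,\mu\big(\tau+\tau\ln(1/\tau)\big).$$
Let $\Xi$ denote the entire unthinned sequence. Given $\Xi$, each marked term among the $N_\ell$ thinned terms contributes the entropy of one coin, so
$$H(W_\ell\mid\Xi)\ge N_\ell\,\mu\big(\tau\ln(1/\tau)+\tau-\tau^2\big).$$
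Since $2^\ell\le\rho^3$, we have $N_\ell\mu\tau^2\le2^{\ell+1}D/\rho^2\le2\cdot2^{\ell/3}D$. Subtracting the two displays therefore gives
$$I(W_\ell;\Xi\mid Z_{n_0})\lesssim2^{\ell/3}D.$$

Let $t$ be independent and uniform on $\{n_0,\dots,n\}$. Put $G=(t,Z_t)$ and $I_\ell=I(W_\ell;z\mid G)$. By the chain rule and exchangeability, $(n-n_0+1)I_\ell\le I(W_\ell;\Xi\mid Z_{n_0})$. Using (5) and $\rho^5\ge2^{5\ell/3}$, we conclude that
$$I_\ell\lesssim2^{\ell/3}D/n\lesssim2^{-4\ell/3}\mu.\tag7$$

*Predictors.* Let $h_\ell(x)$ be the most probable value of $c$ given $W_\ell$ and $u=x$, chosen arbitrarily if this event is null. Define the events
$$R=\{c\ne0\},\qquad R_\ell=\{h_\ell(x)\in A\},\qquad R_{-1}=\emptyset.$$
Any distribution $q$ satisfies $1-\max q\le-\ln\max q\le H(q)$. Together with (6) this gives
$$\Pr(R\setminus R_\ell)\le H(c\mid u,W_\ell)\lesssim(\ell+1)2^{-\ell}\mu.\tag8$$

Let $Q$ be the law obtained by redrawing $W_{\ell^*}$ given $G$. This redraws every $W_\ell$, so Lemma 5 applies at each level, and $Q(R_\ell)\le V(Z_n)\le\mu$. By Lemma 5 and (7),
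$$\Pr(R_\ell)\le\big(\sqrt\mu+\sqrt{I_\ell}\big)^2\le\mu+C2^{-2\ell/3}\mu.$$
Consequently
$$\Pr(R_\ell\,\triangle\,R)=\Pr(R_\ell)-\mu+2\Pr(R\setminus R_\ell)\lesssim2^{-2\ell/3}\mu.\tag9$$

*Chaining.* Let $R'$ be either $R_\ell\setminus R_{\ell-1}$ or $R_{\ell-1}\setminus R_\ell$. This event is determined by $(W_\ell,z)$. Its probability is at most $C2^{-2\ell/3}\mu$, by (9) and, when $\ell=0$, by $\Pr(R)=\mu$. Lemma 5 and (7) give
$$|\Pr(R')-Q(R')|\lesssim\sqrt{2^{-2\ell/3}\mu I_\ell}\lesssim2^{-\ell/6}\sqrt{\mu D/n}.$$
Summing over $\ell$ shows that $\Pr(R_{\ell^*})-Q(R_{\ell^*})\lesssim\sqrt{\mu D/n}$. By (8) and (5),
$$\mu-\Pr(R_{\ell^*})\lesssim(1+\ln\rho)\rho^{-3}\mu\lesssim\rho^{-5/2}\mu\lesssim\sqrt{\mu D/n}.$$
Since $V(Z_n)\ge Q(R_{\ell^*})$, the theorem follows. ♦

## 5 A Learning Procedure

Theorem 2 concerns a predictor that knows the law of the marked sequence. We remove this knowledge with the minimax theorem.

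### 5.1 Prediction in Random Order

A *strategy* specifies a distribution $p_t(\cdot\mid z_1,\dots,z_{t-1},x)$ on $\mathcal C$ for every $t\le n$, every history and every $x$. Its average reward on the examples $z_1,\dots,z_n$ is
$$T(z_1,\dots,z_n)=E_\sigma\sum_{t=1}^np_t\big(A_{\sigma(t)}\mid z_{\sigma(1)},\dots,z_{\sigma(t-1)},x_{\sigma(t)}\big),$$
where $\sigma$ is a uniformly random permutation. This is the random order model of online learning (see Bernasconi et al., 2025). Let $N(f)$ be the number of indices $i$ with $f(x_i)\in A_i$.

**Theorem 3.** *For every $n$ and every $0<\epsilon<1$ there is a strategy such that, for all $z_1,\dots,z_n$ and all $f\in\mathcal F$,*
$$T(z_1,\dots,z_n)\ge(1-\epsilon)N(f)-CD/\epsilon.$$

*Proof.* The strategies form a product of simplices, which is compact. Each instance $(z_1,\dots,z_n,f)$ imposes a closed affine constraint on finitely many coordinates. It therefore suffices to satisfy any finite collection of these constraints. By von Neumann's minimax theorem, it suffices in turn to satisfy the inequality in expectation under any finitely supported distribution on instances.

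Draw such an instance and permute it uniformly. Put $c_i=f(x_i)$ if $f(x_i)\in A_i$, and $c_i=0$ otherwise. Every initial segment is a marked sequence of rate $\mu=EN(f)/n$. Use the predictor from Theorem 2 in each round after the first. The expected total reward is at least
$$\sum_{t=1}^{n-1}\left(\mu-C\sqrt{\mu D/t}\right)\ge n\mu-1-2C\sqrt{n\mu D}\ge(1-\epsilon)n\mu-1-C^2D/\epsilon.$$
Since $D/\epsilon\ge1$, this is the required inequality. ♦

### 5.2 Performance Bound

**Algorithm 1.** The inputs are $\epsilon$ and $n$ training examples.

1. Draw independent uniform numbers $U_i\in[0,1]$. Put $A_i=\{c\in K_i:r_i^c>U_i\}$ and $z_i=(x_i,A_i)$.
2. Take the strategy of Theorem 3, which is fixed before the data are seen, and output
$$\hat p(\cdot|x)=E_\sigma\,\frac1n\sum_{t=1}^np_t\big(\cdot\mid z_{\sigma(1)},\dots,z_{\sigma(t-1)},x\big).$$

**Theorem 4.** *For every $P$ and every $0<\delta<1$, with probability at least $1-\delta$,*
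$$v(\hat p)\ge(1-4\epsilon)v^*-C\,\frac Mk\cdot\frac{D+\ln(2/\delta)}{\epsilon n}.$$

*Proof.* Put $\kappa=k/M$ and $\beta=\ln(2/\delta)$. The examples $z_i$ are independent and identically distributed, and every fixed rule $p$ satisfies $E\,p(A_i|x_i)=\kappa v(p)$.

Fix $\sigma$. Let $X_t\in[0,1]$ be the reward of the strategy in round $t$, and let $m_t$ be its conditional mean given the earlier rounds. The conditional mean of $e^{\epsilon X_t}$ is at most $\exp((e^\epsilon-1)m_t)$, so
$$E\exp\Big(\epsilon\sum X_t-(e^\epsilon-1)\sum m_t\Big)\le1.$$
The averages of $\sum X_t$ and $\sum m_t$ over $\sigma$ are $T$ and $n\kappa v(\hat p)$. By Jensen's inequality the same bound holds with these averages in the exponent. Markov's inequality and $\epsilon\le e^\epsilon-1\le\epsilon/(1-\epsilon)$ now give, with probability at least $1-\delta/2$,
$$n\kappa v(\hat p)\ge(1-\epsilon)T-\beta/\epsilon.$$

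Fix $f\in\mathcal F$ with $v(f)\ge(1-\epsilon)v^*$. By Chernoff's bound, with probability at least $1-\delta/2$,
$$N(f)\ge n\kappa v(f)-\sqrt{2n\kappa v(f)\beta}\ge(1-\epsilon)n\kappa v(f)-\beta/\epsilon.$$
Combine these two bounds with Theorem 3 and use $(1-\epsilon)^4\ge1-4\epsilon$. ♦

Running Algorithm 1 with $\epsilon/8$ in place of $\epsilon$ proves the upper bound in Theorem 1.

The proof uses the values of a function only at points where it is rewarded. It therefore applies without change to classes of partial functions. In that setting a function earns nothing where it is undefined, and patterns and shattering refer only to functions defined at all the listed points.

## 6 Lower Bounds

We use the standard inequalities of Fano and of Bretagnolle and Huber (see Tsybakov, 2009).

### 6.1 Arbitrary Procedures

*Proof of the lower bound in Theorem 1.* Put $\gamma=16\epsilon\le1$. Given a marginal for $x$ and a function $f\in\mathcal F$, let the rewards be conditionally independent Bernoulli variables, with mean $(1+\gamma)v$ for the label $f(x)$ and mean $v$ for the others. Then $v^*=(1+\gamma)v$, and $v(p)\ge(1-\epsilon)v^*$ implies
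$$E\big[1-p(f(x)|x)\big]\le\epsilon(1+\gamma)/\gamma\le1/8.\tag{10}$$
In either direction, the relative entropy between the two Bernoulli laws is at most their chi-square divergence, which is at most $2\gamma^2v$.

Take $D$ shattered pairs $(x_j,A_j)$, and let $x=x_j$ with $j$ uniform. Let $\omega$ be uniform on $\{0,1\}^D$, and let $f$ be a function that realizes $\omega$. The label $f(x)$ is evaluated with probability $k/M$. Comparing with the law in which all the means equal $v$ gives
$$I(\omega;\text{data})\le2n(k/M)\gamma^2v.$$
Estimate $\omega_j$ by drawing a label from $\hat p(\cdot|x_j)$ and testing whether it lies in $A_j$. For a successful procedure, (10) shows that the expected fraction of wrong bits is at most $1/8+\delta\le1/4$. Fano's inequality, applied to each bit, gives $I(\omega;\text{data})\ge D/8$. Hence $n\gtrsim MD/(k\epsilon^2v)$.

Next concentrate the marginal at a point where two members of $\mathcal F$ differ, and consider the two corresponding distributions. The relative entropy between their sample laws is at most $4n(k/M)\gamma^2v$, and no rule satisfies (10) for both. The Bretagnolle–Huber inequality gives
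$$2\delta\ge\tfrac12\exp\big(-4n(k/M)\gamma^2v\big).$$
Hence $n\gtrsim M\ln(1/\delta)/(k\epsilon^2v)$. ♦

### 6.2 Procedures That Select from the Class

Call a procedure *proper* if it outputs a member of $\mathcal F$ or a mixture of members. Empirical reward maximization is proper.

**Theorem 5.** *Let $k=M\ge17$. There is a class that contains all constant functions and has $D\asymp\ln M$, on which every proper procedure needs $n\gtrsim D^2/v^*$ examples to guarantee $v(\hat p)\ge v^*/2$ with probability $7/8$. This holds already for distributions with $v^*=1/(M-1)$.*

*Proof.* Put $N=M-1$, $q=\lceil\log_2M\rceil$ and $\mathcal X=\{1,\dots,q\}\times\{1,\dots,N\}$. For $\pi\in\{1,\dots,N\}^q$ let $f_\pi(j,i)=i$ if $i=\pi_j$, and $f_\pi(j,i)=M$ otherwise. Let $\mathcal F$ consist of these functions and the constants. The constants shatter $\lfloor\log_2M\rfloor$ pairs, and $S(\mathcal F,m)\le M+\sum_{j\le q}\binom mj$. Thus $D\asymp q$.

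Choose $\pi$ uniformly and let $x$ be uniform. At $(j,i)$ only the label $i$ can be rewarded. Its reward is $1$ if $i=\pi_j$, and is Bernoulli with mean $1/8$ otherwise. Then $v^*=1/N$. Comparing with the law in which all these means equal $1/8$ gives $I(\pi;\text{data})\le n(\ln8)/N$.

A constant $i\le N$ earns the same reward as $f_{(i,\dots,i)}$, and the constant $M$ earns nothing. We may therefore regard the output as a distribution over guesses $\hat\pi$. If the mean fraction of correct coordinates under this distribution is $\alpha$, its reward is $(1+7\alpha)/(8N)$. Success requires $\alpha\ge3/7$, so $E\alpha\ge3/8$. Fano's inequality gives $I(\pi;\text{data})\ge q(\tfrac38\ln N-\ln2)\gtrsim q^2$, and hence $n\gtrsim Nq^2$. ♦

On the same distributions Algorithm 1 needs only $O(D/v^*)$ examples.

## 7 Linear Machines

The class studied by Cannon et al. consists of the functions $f(x)=\arg\max_c w_c\cdot(1,x)$, with ties resolved in favor of the largest index. We take $\mathcal X=\mathbb Q^d$. The next lemma shows that $D$ has the same order as the VC dimension of intersections of $M$ halfspaces, which was determined for $d\ge4$ by Csikós, Mustafa and Kupavskii (2019).

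**Lemma 7.** *For linear machines with $M,d\ge2$, we have $D\asymp Md\ln M$.*

*Proof.* Put $b=M(d+1)$. The pattern on $D$ points is determined by the signs of at most $DM^2$ linear forms in $b$ variables. If $D\ge b$, the usual count of sign vectors gives $2^D\le(2eDM^2/b)^b$. Thus $D\lesssim b\ln M$.

For the lower bound take $\lfloor d/2\rfloor$ groups of $\lceil M/2\rceil$ points $(t_i,t_i^2,\dots,t_i^d)$, where the $t_i$ are distinct integers. Consider any labeling that is injective within each group. For each label $c$, the polynomial
$$-\prod_{i:\,c_i=c}(t-t_i)^2$$
has degree at most $d$, so it is an affine function of $(t,\dots,t^d)$. It vanishes at the points labeled $c$ and is negative at the others. Hence a linear machine realizes the labeling. These labelings contain a tree with $\lfloor M/2\rfloor+1$ continuations at every level, and Lemma 1 gives $D\gtrsim Md\ln M$. ♦

By Theorem 1, the total number of evaluations that is necessary and sufficient to compete with linear machines is
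$$k\,n(\epsilon,\delta,v)\asymp\frac{M\big(Md\ln M+\ln(1/\delta)\big)}{\epsilon^2v}.$$
Its order is the same whether every technique is tried on each document or only one is tried at random.
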